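# Cross-Validation Based on the Bellman Estimating Function: Oracle Inequalities and Minimax Rates under Coverage Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent and identically distributed transitions of a Markov decision process with finitely many actions, rewards in $[0,1]$, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. The optimal action-value function is the root of an estimating function whose square is not a valid loss. Given $K$ arbitrary candidates with values in $[0,H]$, we propose a cross-validation criterion built from cumulative sums of this estimating function, and prove a finite sample oracle inequality under a one-step coverage condition.

Suppose in particular that the initial and transition densities, relative to the law of the data, are at most $C$, and that some candidate is uniformly within $\beta$ of the truth. With probability $1-\delta$, the selected decision rule then has regret of order at most
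$$H^2\beta+\sqrt{CH^5\log(2K/\delta)/n}.$$
The best earlier bound known to us under these assumptions decays as $n^{-1/4}$. We prove a matching lower bound, up to truncation at $H$, for $K\ge2$, $C\ge32$, $H\ge4$ and $\delta<\min(1/K,1/16)$. The optimal power of the horizon is therefore five, whereas it is three for small state spaces. We also find the optimal polynomial rate for stationary, randomized data with unrestricted transitions, and obtain adaptive rates for epsilon-net estimators under bounded densities.

## 1. Introduction

A statistician who has fitted several estimators of the same parameter must choose among them. If the parameter minimizes the mean of a loss function, cross-validation does this nearly as well as an oracle. Van der Laan and Rubin [17] asked for a corresponding method when only an estimating function is available. They select the candidate that minimizes a norm of the validation mean of the estimating function. Their oracle inequality is stated in that norm. To turn it into a statement about the parameter, they require the estimating function to be standardized, so that its mean equals the estimation error to first order.

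We study a basic problem in which neither an evident loss nor a usable standardization is available. The optimal action-value function $\psi_0$ of a Markov decision process solves the Bellman equation. It is the central parameter in reinforcement learning and in dynamic treatment regimes over an indefinite horizon [6]. The mean square of its estimating function contains a variance term that depends on the candidate, and need not be minimized at $\psi_0$ [3]. Standardizing the estimating function requires inverting an operator determined by the unknown transition law.

Most theory avoids this difficulty by assuming that the conditional mean of the estimating function can itself be learned at every candidate [1,4,7]. Xie and Jiang [18] showed that such an assumption is unnecessary if the transition densities and the inverse treatment probabilities are bounded. Let $C$ be the product of these bounds, and let $\beta$ be the uniform error of the best of $K$ candidates. In our normalization, their tournament has regret at most $(4+8\sqrt C)H^2\beta+\epsilon$ once
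$$n\gtrsim C^2H^{12}\log(K/\delta)/\epsilon^4,$$
up to logarithmic factors. Some condition on the transitions is needed, since it is not enough for the data to cover the states reached by every rule [8,9]. For the evaluation of a fixed rule, [12] obtains root-$n$ selection under lower bounds on singular values of matrices attached to pairs of candidates, and [16] gives further oracle inequalities for tournaments. To our knowledge, the optimal sample size under the assumptions of [18] has not been determined.

We show that regret $22H^2\beta+\epsilon$ is attained once
$$n\gtrsim CH^5\log(2K/\delta)/\epsilon^2 .$$
Already for two candidates, neither this sample size nor the factor $H^2$ can be improved beyond universal constants, in the parameter range of Theorem 7. The fifth power reflects a real obstruction. With few states the optimal power is three [2,10]. With many states, a subpopulation that repeats the same wrong decision indefinitely can be statistically invisible.

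The upper bound is a case of a general oracle inequality, which also covers unbounded densities and deterministic transitions. Its proof rests on two observations.

1. Under bounded densities, the Bellman operator is a contraction for the average of a function over its upper tail. This average is attained on a level set, which for the difference of two candidates can be located from the data.
2. A small quadratic tilt of this difference makes the variance of the estimating function cancel along the Bellman recursion.

Testing on sets determined by pairs of candidates goes back to Yatracos [19] (see also [5]), and pairwise comparison of value functions to [18]. Cumulative residuals are a classical model check [11]. Our tilt is a pointwise form of the total variance argument in [2]. The lower bound combines a two-state example of the kind used in [2] with hidden subsets as in [8].

The article is arranged as follows. Section 2 defines the selector, and Section 3 proves the finite sample inequality. Section 4 applies it to three models. Section 5 proves the lower bound, and Section 6 treats epsilon-net estimators. Section 7 is a summary. Two standard lemmas are stated in the appendix.

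## 2. Cross-validation based on the Bellman estimating function

An observation is $O=(S,A,R,S')\sim P_0$. Here $S$ is a state in a measurable space, $A$ is an action in a finite set, $R\in[0,1]$ is a reward, and $S'$ is the next state. Write $X=(S,A)$, and let $\mu$ be its unknown law. The law of $(R,S')$ given $X$ is an unknown Markov kernel. We write $\mu h=\int h\,d\mu$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$.

For a function $\psi$ of $X$ with values in $[0,H]$, let $\bar\psi(s)=\max_a\psi(s,a)$ and
$$D(O\mid\psi)=R+\gamma\bar\psi(S')-\psi(X),\qquad \rho_\psi(x)=E[D(O\mid\psi)\mid X=x].$$
Both are bounded by $H$ in absolute value. The parameter $\psi_0$ is the unique solution of $\rho_{\psi_0}\equiv0$.

A rule $\pi$ maps states to actions. It is greedy for $\psi$ if $\psi(s,\pi(s))=\bar\psi(s)$. Put
$$P^\pi h(x)=E[h(S',\pi(S'))\mid X=x].$$
Given an initial law for $S_0$, the regret of $\pi$ is the optimal expected discounted reward minus that of $\pi$. Telescoping the Bellman equation along a trajectory $(S_j,A_j)$ that follows $\pi$ gives
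$$\operatorname{Reg}(\pi)=\sum_{j\ge0}\gamma^jE\{\bar\psi_0(S_j)-\psi_0(S_j,A_j)\}.\tag{1}$$
This also holds for randomized rules.

We have candidates $\psi_1,\dots,\psi_K$ with values in $[0,H]$, and an i.i.d. validation sample $O_1,\dots,O_n$. The candidates may have been fitted in any way on an independent training sample, on which we condition. Evaluation of a fixed rule is the case of a single action: regard $(S,A)$ as the state, and append to $S'$ an action drawn from that rule.

### 2.1. Tail averages and coverage

For $0<t\le1$ and bounded $h$, define
$$N_t(h)=\sup\{\mu(bh):0\le b\le1/t,\ \mu b=1\},\qquad \|h\|_{(t)}=N_t(|h|).$$
Thus $N_t(h)$ is the average of $h$ over the fraction $t$ of the population on which it is largest, with ties broken at random. It is monotone and subadditive in $h$, and nonincreasing in $t$. If $q$ is an upper $t$-quantile of $h$, then (see [13])
$$N_t(h)=q+t^{-1}\mu(h-q)_+ .\tag{2}$$
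Also
$$\|h\|_{L_1(\mu)}\le\|h\|_{(t)}\le\min\{\|h\|_\infty,\ t^{-1/2}\|h\|_{L_2(\mu)}\}.$$

Our coverage condition limits how quickly a transition can concentrate a subpopulation. Let $\mathcal T\subset(0,1/2]$ be a set of *levels*, finitely many of which exceed any given positive number. Let $T_0\ge T_1\ge\cdots$ be a Markov chain on $\mathcal T$ with kernel $\kappa$ and fixed starting point $t_0$.

**Condition (C).** For every $t\in\mathcal T$, every rule $\pi$ and every bounded $h$,
$$N_t(P^\pi h)\le\sum_{t'}\kappa(t,t')N_{t'}(h).$$

In our main example the chain stays at the single level $1/C$. In general it defines weights
$$w(t)=\sum_{j\ge0}\gamma^j\Pr(T_j=t),$$
which sum to $H$. By iteration, bounded functions $u,a$ on $\mathcal T$ satisfy
$$u\le a+\gamma\kappa u\quad\Longrightarrow\quad u(t_0)\le\sum_tw(t)a(t).\tag{3}$$

### 2.2. The selector

Fix $\delta\in(0,1)$. Let $L$ be the number of levels that are at least $1/n$, or $1$ if there are none. Put
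$$y=\log\frac{6LK^2}{\delta},\qquad \epsilon_t=\sqrt{\frac{Hy}{nt}},\qquad \lambda_t=\frac{\epsilon_t}{H},\qquad \mathcal T_n=\{t\in\mathcal T:\epsilon_t\le1/4\}.$$
For $t\in\mathcal T_n$, define two penalized versions of the estimating function,
$$Z_t^{\pm}(O\mid\psi)=\{\mp1-2\lambda_t\psi(X)\}D(O\mid\psi)-\tfrac14\lambda_tD(O\mid\psi)^2 .$$
For an ordered pair $(k,l)$, define the tilted difference
$$U_t^{kl}=\psi_k-\psi_l+\lambda_t(\psi_k^2+\psi_l^2).$$

Sort the validation sample by decreasing $U_t^{kl}(X_i)$, breaking ties with independent uniform variables. In this order, consider the sums over the first $i$ observations, for $0\le i\le2nt$. Let $M_t^+(k,l)$ be the largest such sum of $Z_t^+(\cdot\mid\psi_k)$, and $M_t^-(k,l)$ the largest such sum of $Z_t^-(\cdot\mid\psi_l)$. Set
$$\hat\theta_t(k)=\frac1{nt}\max_l\max\{M_t^+(k,l),\,M_t^-(l,k)\}.$$
The cross-validation criterion and selector are
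$$\hat\Theta(k)=\sum_{t\in\mathcal T_n}w(t)\hat\theta_t(k),\qquad k_n=\arg\min_k\hat\Theta(k).$$
They require at most $LK^2$ sorts, and no estimate of a nuisance parameter.

**Benchmark.** As in [17], the risk of a candidate is a weighted norm of the mean of its estimating function:
$$\Theta(\psi)=\sum_tw(t)\|\rho_\psi\|_{(t)} .$$
It always satisfies $\Theta(\psi)\le2H\|\psi-\psi_0\|_\infty$.

## 3. General finite sample result

Write $\operatorname{dev}(h)=\max\{N_{t_0}(h),N_{t_0}(-h)\}$, and let
$$r_n=\sum_tw(t)\min(1,\epsilon_t).$$

**Theorem 1.** *Under Condition (C), with probability at least $1-\delta$,*
$$\operatorname{dev}(\psi_{k_n}-\psi_0)\le\tfrac{11}2\min_k\Theta(\psi_k)+32r_n,\tag{4}$$
*and*
$$\|\psi_{k_n}-\psi_0\|_{(t_0)}\le17\min_k\Theta(\psi_k)+96r_n.\tag{5}$$

For $t\in\mathcal T_n$ and a pair $(k,l)$, let $B$ be the event that an observation lies in the top fraction $t$ of the *population*, in the order defined by $U_t^{kl}$ and the tie-breaking variable. Then $P_0(B)=t$ and $t^{-1}P_0(1_BU_t^{kl})=N_t(U_t^{kl})$. Define
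$$m_t^+(k,l)=t^{-1}P_0\big[1_B\{Z_t^+(\cdot\mid\psi_k)-\tfrac14\lambda_tD(\cdot\mid\psi_k)^2\}\big],$$
$$m_t^-(k,l)=t^{-1}P_0\big[1_B\{Z_t^-(\cdot\mid\psi_l)-\tfrac14\lambda_tD(\cdot\mid\psi_l)^2\}\big].$$
Since $\lambda_tH\le1/4$, the multiplier $\mp1-2\lambda_t\psi$ has absolute value at most $3/2$. Conditioning on $X$ and the tie-breaking variable gives
$$\max\{m_t^+(k,l),\,m_t^-(l,k)\}\le\tfrac32\|\rho_{\psi_k}\|_{(t)}.\tag{6}$$

**Proof of Theorem 1.** We use Lemmas 2 and 3 below, and work on the event of Lemma 3. Fix $k$. Let $(i,j)$ be either $(k_n,k)$ or $(k,k_n)$, and write $U_t=U_t^{ij}$. Define
$$u(t)=\begin{cases}N_t(U_t),&t\in\mathcal T_n,\\ 5H/4,&t\notin\mathcal T_n.\end{cases}$$
If $t\in\mathcal T_n$ and $t'\le t$, then $N_{t'}(U_t)\le u(t')$. Indeed, $U_t\le U_{t'}$ when $t'\in\mathcal T_n$, and $U_t\le5H/4$ in any case.

For $t\in\mathcal T_n$, apply Lemma 2. Bound the term belonging to $k_n$ by (9), and the term belonging to $k$ by (6). Condition (C) gives $u(t)\le a(t)+\gamma(\kappa u)(t)$, where
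$$a(t)=\hat\theta_t(k_n)+\tfrac32\|\rho_{\psi_k}\|_{(t)}+22\epsilon_t .$$
Once the chain leaves $\mathcal T_n$ it never returns. Outside $\mathcal T_n$ the same inequality therefore holds with $a(t)=5/4\le5\min(1,\epsilon_t)$.

We have $N_{t_0}(\psi_i-\psi_j)\le u(t_0)$. Applying (3) to both choices of $(i,j)$ yields
$$\operatorname{dev}(\psi_{k_n}-\psi_k)\le\hat\Theta(k_n)+\tfrac32\Theta(\psi_k)+22r_n.\tag{7}$$
By the definition of $k_n$ and (10),
$$\hat\Theta(k_n)\le\hat\Theta(k)\le3\Theta(\psi_k)+10r_n.$$

Next let $\pi(s)$ maximize $|\psi_k-\psi_0|(s,\cdot)$. The Bellman equation gives
$$|\psi_k-\psi_0|\le|\rho_{\psi_k}|+\gamma P^\pi|\psi_k-\psi_0|.$$
Condition (C) and (3) imply $\|\psi_k-\psi_0\|_{(t_0)}\le\Theta(\psi_k)$. Adding this to (7) proves (4).

Finally, $\|h\|_{(t_0)}\le3\operatorname{dev}(h)$ for every bounded $h$. To see this, change the sign of $h$ if necessary so that $\mu(h\ge0)\ge1/2\ge t_0$. Then $N_{t_0}(h_+)=N_{t_0}(h)$, and the claim follows from $|h|=2h_+-h$. This proves (5). □

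### 3.1. Lemmas for Theorem 1

**Lemma 2.** *Let $t\in\mathcal T_n$, and let $\pi$ be greedy for $\psi_k$. Then*
$$N_t(U_t^{kl})\le m_t^+(k,l)+m_t^-(k,l)+6\epsilon_t+\gamma N_t(P^\pi U_t^{kl}).$$

**Proof.** For any $\psi$ with values in $[0,H]$, write $D_\psi=D(O\mid\psi)$. Square the identity $\gamma\bar\psi(S')=\psi(X)+D_\psi-R$. Using $(D_\psi-R)^2\ge D_\psi^2/2-1$, $\psi R\le H$ and $\gamma^2\le\gamma$, we get
$$\psi(X)^2\le\gamma\bar\psi(S')^2-2\psi(X)D_\psi-\tfrac12D_\psi^2+3H.\tag{8}$$

Put $f=\psi_k$, $g=\psi_l$, $\lambda=\lambda_t$ and $U=U_t^{kl}$. We have
$$(f-g)(X)=\gamma(\bar f-\bar g)(S')-D_f+D_g .$$
Adding $\lambda$ times (8), for both $f$ and $g$, gives
$$\begin{aligned}U(X)\le{}&\gamma\{\bar f+\lambda\bar f^2-(\bar g-\lambda\bar g^2)\}(S')+6\epsilon_t\\&+Z_t^+(O\mid f)-\tfrac14\lambda D_f^2+Z_t^-(O\mid g)-\tfrac14\lambda D_g^2 .\end{aligned}$$
The map $v\mapsto v-\lambda v^2$ is increasing on $[0,H]$, and $\pi$ is greedy for $f$. Hence the expression in braces is at most $U(S',\pi(S'))$.

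Multiply by $1_B/t$ and take expectations. Given $B$, the law of $X$ has density at most $1/t$ with respect to $\mu$, so $t^{-1}P_0(1_BP^\pi U)\le N_t(P^\pi U)$. □

**Lemma 3.** *With probability at least $1-\delta$, for all $t\in\mathcal T_n$ and all $k,l$,*
$$\max\{m_t^+(k,l),\,m_t^-(l,k)\}\le\hat\theta_t(k)+16\epsilon_t,\tag{9}$$
$$\hat\theta_t(k)\le3\|\rho_{\psi_k}\|_{(t)}+10\epsilon_t.\tag{10}$$
*Condition (C) is not needed.*

**Proof.** Fix a level, a pair and a sign, with the associated order and event $B$. Let $\psi$ be the candidate being tested, and abbreviate $Z,D,\rho,\lambda$ accordingly. Write $Z=\xi-\lambda D^2/4$, where $|\xi|\le3|D|/2$. Then $|Z|\le2|D|$. Note also that $y/(\lambda nt)=\epsilon_t$ and $nt\ge16y$.

*Proof of (9).* Put $V=1_BZ$ and $\eta=\lambda/16$, so that $|\eta V|\le1$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ and Lemma 9 show that, except with probability $e^{-y}$,
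$$P_0V-\eta P_0V^2\le\frac1n\sum_iV_i+\frac{y}{\eta n}.$$
Here $\eta P_0V^2\le\lambda P_0(1_BD^2)/4$.

By the binomial Chernoff bound, at most $2nt$ observations fall in $B$, except with probability $e^{-nt/3}\le e^{-y}$. These observations form an initial segment of the sorted sample. Thus $\sum_iV_i$ is one of the partial sums in the criterion. Division by $t$ gives (9).

*Proof of (10).* Now put $\eta=\lambda/9$. Then $\eta Z\le\eta\xi-\eta^2\xi^2$ and $|\eta\xi|\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$E(e^{\eta Z}\mid X)\le\exp\{\tfrac32\eta|\rho(X)|\}.$$
Condition on the $X_i$ and the tie-breaking variables, which fixes the order. By Lemma 9, except with probability $e^{-y}$, every initial segment $I$ satisfies
$$\sum_{i\in I}Z_i\le\tfrac32\sum_{i\in I}|\rho(X_i)|+9y/\lambda .$$

Let $q\ge0$ be an upper $t$-quantile of $|\rho|$. The inequality $e^x\le1+2x$ on $[0,1]$ and Lemma 9 give, except with probability $e^{-y}$,
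$$\sum_{i=1}^n(|\rho(X_i)|-q)_+\le2n\,\mu(|\rho|-q)_++Hy .$$
For $|I|\le2nt$, formula (2) then yields $\sum_{i\in I}|\rho(X_i)|\le2nt\|\rho\|_{(t)}+Hy$. Consequently
$$\frac1{nt}\sum_{i\in I}Z_i\le3\|\rho\|_{(t)}+\tfrac32\epsilon_t^2+9\epsilon_t,$$
which gives (10).

There are at most $5K^2+K\le6K^2$ exceptional events per level, and $|\mathcal T_n|\le L$. A union bound completes the proof. □

## 4. Corollaries of Theorem 1

### 4.1. Example: Bounded transition densities

**Condition (B).** There is a $C\ge2$ such that, for every rule $\pi$ and every $x$, the law of $(S',\pi(S'))$ given $X=x$ has density at most $C$ with respect to $\mu$. The same holds for the law of $(S_0,\pi(S_0))$.

Xie and Jiang [18] assume that $\mu(a\mid s)\ge1/C_A$, and that the initial and transition laws have density at most $C_S$ with respect to the law of $S$. This implies (B) with $C=\max(2,C_AC_S)$.

Under (B), $P^\pi h\le N_{1/C}(h)$ everywhere. Condition (C) therefore holds for the chain that stays at $1/C$, with $L=1$ and $w(1/C)=H$.

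**Corollary 4.** *Assume (B). Let $\beta=\min_k\|\psi_k-\psi_0\|_{(1/C)}$ and $y=\log(6K^2/\delta)$, and let $\hat\pi$ be greedy for $\psi_{k_n}$. With probability at least $1-\delta$,*
$$\|\psi_{k_n}-\psi_0\|_{(1/C)}\le34H\beta+96\sqrt{\frac{CH^3y}{n}},\tag{11}$$
$$\operatorname{Reg}(\hat\pi)\le22H^2\beta+64\sqrt{\frac{CH^5y}{n}}.\tag{12}$$

**Proof.** For a rule $\pi$ that maximizes $|\psi-\psi_0|$, we have $|\rho_\psi|\le|\psi-\psi_0|+\gamma P^\pi|\psi-\psi_0|$. Hence $\min_k\Theta(\psi_k)\le2H\beta$. Also $r_n\le\sqrt{CH^3y/n}$, so (5) gives (11).

Let $\pi_0$ be greedy for $\psi_0$. Since $\hat\pi$ is greedy for $\psi_{k_n}$,
$$\bar\psi_0(s)-\psi_0(s,\hat\pi(s))\le(\psi_0-\psi_{k_n})(s,\pi_0(s))+(\psi_{k_n}-\psi_0)(s,\hat\pi(s)).$$
By (B), each expectation in (1) is at most $2\operatorname{dev}(\psi_{k_n}-\psi_0)$. Now (4) gives (12). □

Note that $\beta$ is at most the uniform error of the best candidate. The next result removes the need to know $C$.

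**Corollary 5.** *Use the levels $2^{-i}$, $i\ge1$, and select the $k$ that minimizes*
$$\max_{t\in\mathcal T_n}\{\hat\theta_t(k)-10\epsilon_t\},$$
*or any $k$ if $\mathcal T_n$ is empty. If (B) holds, then (11) and (12) hold with probability at least $1-\delta$ after three changes to their right sides: $C$ becomes $2C$, $\beta=\min_k\|\psi_k-\psi_0\|_\infty$, and $y=\log(6LK^2/\delta)$ with $L\le\max(1,\log_2n)$.*

**Proof.** Take the level $t\in(1/(2C),1/C]$. Condition (B) holds with constant $1/t$. If $t\notin\mathcal T_n$, both bounds exceed $H$ and are trivial. Otherwise, (10) shows that the selected candidate has $\hat\theta_t\le6\beta+10\epsilon_t$. Inequality (7) did not use how $k_n$ was chosen. Apply it to the chain that stays at $t$, and finish as in Theorem 1 and Corollary 4. □

### 4.2. Example: Unbounded transition densities

Suppose that the transition densities in (B) are only bounded by $M\ge1$ in $L_q(\mu)$, for some $q>2$. Put $a=1-1/q>1/2$. Let $T$ take values in $\{2^{-i}:i\ge1\}$, with
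$$\Pr(T\le2^{-i})=\min(1,2M2^{-ia}).$$
For a set $F$ of positive measure, Hölder's inequality and the largest level not exceeding $\mu(F)$ give
$$P^\pi1_F\le\min\{1,M\mu(F)^a\}\le\Pr\{T\le\mu(F)\}\le E\min\{1,\mu(F)/T\}.$$
The outer inequality also holds for null sets.

For $h\ge0$ we have $N_t(h)=\int_0^\infty\min\{1,\mu(h>v)/t\}\,dv$. Integrating over level sets and adding constants shows that $P^\pi h\le EN_T(h)$ for every bounded $h$. So (C) holds if $T_0=1/2$ and $T_{j+1}$ is the minimum of $T_j$ and a fresh copy of $T$.

Since $ET_j^{-1/2}\le\sqrt2+jET^{-1/2}$ and $ET^{-1/2}<\infty$, the remainder in Theorem 1 is again $r_n=O(\sqrt{y/n})$. The constant depends on $M$, $q$ and $\gamma$.

### 4.3. Example: Stationary randomized data

Here the transitions need not have densities, and may be deterministic.

**Corollary 6.** *Suppose that $S'$ has the same law as $S$, and that $\mu(a\mid s)\ge1/C$ for all $a,s$, where $C\ge2$. Put*
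$$\alpha=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log C}\Big\}.$$
*Then (C) holds with $T_j=C^{-j}/2$. If $\gamma^2C\ne1$, then with probability at least $1-\delta$,*
$$\|\psi_{k_n}-\psi_0\|_{L_1(\mu)}\le34H\min_k\|\psi_k-\psi_0\|_\infty+c(\gamma,C)(y/n)^\alpha .$$
*If $\gamma^2C=1$, the last term is multiplied by $\log(2+n/y)$. When $\alpha<1/2$, no estimator has a better exponent over this model, even if $\psi_0$ is one of two given candidates.*

**Proof.** If $X$ has density at most $1/t$, stationarity shows that $S'$ has density at most $1/t$ with respect to the law of $S$. Then $(S',\pi(S'))$ has density at most $C/t$. Thus $N_t(P^\pi h)\le N_{t/C}(h)$, and
$$r_n=\sum_j\gamma^j\min\{1,\sqrt{2HyC^j/n}\}.$$
Splitting this sum where the minimum reaches one gives the upper bound.

For the lower bound, take states $0,\dots,J$ with $J=\lceil\log_C(4n)\rceil$, and two actions. Action 1 has probability $1/C$ and moves $j<J$ to $j+1$. All other moves lead to state 0. The stationary law is proportional to $C^{-j}$. Rewards vanish except at state $J$, where the reward is an unknown $\omega\in\{0,1\}$.

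With probability at least $3/4$, no observation has $S=J$, and on this event the two data laws agree. The two values of $\psi_0(0,1)$ differ by at least $\gamma^J\ge\gamma(4n)^{-\alpha}$, and $\mu(0,1)\ge1/(2C)$. Under one of the two laws, any estimator therefore has $L_1$ error at least $\gamma(4n)^{-\alpha}/(4C)$ with probability at least $3/8$. □

## 5. Minimax lower bound

The extra factor $H$ in (12), compared with (11), could be suspected to come from using a greedy rule. The next theorem shows that every stationary rule must pay it, whether or not the rule is derived from a candidate.

**Theorem 7.** *Let $C\ge32$, $H\ge4$, $n\ge1$, $\beta\ge0$ and $0<\delta<1/16$. Put*
$$\Lambda=\min\Big\{1,\ H\beta+\sqrt{CH^3\log(1/\delta)/n}\Big\}.$$
*There are a finite state space, two actions, a known law $\mu$, a known initial law, two candidates, and a finite family of distributions with the following properties.*

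*(a) Every member satisfies (B), and also the assumption of [18] with $C_AC_S=C$. Under every member, one candidate is uniformly within $\beta$ of $\psi_0$.*

*(b) For every estimator $\hat\psi$, some member gives probability greater than $\delta$ to $\|\hat\psi-\psi_0\|_{(1/C)}\ge c\Lambda$.*

*(c) For every data-dependent stationary rule $\hat\pi$, possibly randomized, some member gives probability greater than $\delta$ to $\operatorname{Reg}(\hat\pi)\ge cH\Lambda$.*

*Here $c>0$ is a universal constant.*

Candidates can be repeated, so the theorem applies to every $K\ge2$. If also $\delta\le1/K$, then $\log(6K^2/\delta)\le4\log(1/\delta)$. In that range, Corollary 4 and Theorem 7 show that the smallest regret which can be guaranteed with probability $1-\delta$ is, up to universal constants,
$$\min\Big\{H,\ H^2\beta+\sqrt{CH^5\log(1/\delta)/n}\Big\}.$$

**Proof.**

*Step 1: States and candidates.* The actions are $a=\pm1$. Each state carries one of four visible labels, $\mathsf d,\mathsf z_{+1},\mathsf z_{-1},\mathsf o$. Each label has $N$ states, where $N$ is a large multiple of four. Put $m=8/C$. The first three labels have $\mu$-mass $m$ each, and $\mathsf o$ has the remaining mass, which is at least $1/4$. Within a label, states and actions are uniform. The initial law is uniform on $\mathsf d$.

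Fix $\Delta\in(0,1/2]$, and put $v=H/2+\gamma\Delta/(2-\gamma)$. For $\omega=\pm1$, define a candidate that depends on the state only through its label:
$$\psi_\omega(\mathsf o,a)=0,\qquad \psi_\omega(\mathsf z_\sigma,a)=H/2+\omega\sigma\Delta,\qquad \psi_\omega(\mathsf d,a)=v-\gamma\Delta1\{a\ne\omega\}.$$

Labels will be divided into hidden types. A transition draws a reward and a next type, and then a uniform state of that type. A member of the family is specified by $\omega$ and by the assignment of types to states. Every type will have mass at least $m/4$. Hence the assumption of [18] holds with $C_S=4/m$ and $C_A=2$.

States in $\mathsf o$ give reward zero and lead to $\mathsf o$.

*Step 2: The labels $\mathsf z_\sigma$.* We use one of two versions. In both, the action has no effect at these states.

In version I, $\mathsf z_\sigma$ is a single type and gives reward one. Put $V=H/2+\omega\sigma\Delta$. The process stays in $\mathsf z_\sigma$ with probability $p=(1-1/V)/\gamma$, and otherwise moves to $\mathsf o$. The value of these states is $1/(1-\gamma p)=V$.

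Since $3/2\le V\le5H/8$, we have $p\ge1/3$ and $1-p\ge3/(5H)$. The two possible values of $p$ differ by
$$\frac{2\Delta}{\gamma(H^2/4-\Delta^2)}\le\frac{12\Delta}{H^2}.$$
Bounding the Kullback–Leibler divergence by the chi-square divergence, the two Bernoulli laws have divergence at most $720\Delta^2/H^3$.

In version II, $\mathsf z_\sigma$ has two types of equal size. Their rewards are Bernoulli with means $1/2+\omega\sigma\Delta/H$ and $1/2-\omega\sigma\Delta/H$. Both lead to the first type, as does every other transition into $\mathsf z_\sigma$. The first type has value $H/2+\omega\sigma\Delta$. The value of the second differs from this by $2\Delta/H$.

*Step 3: The label $\mathsf d$.* One quarter of these states form a type called the *trap*, and the others form a second type. Define two laws for the reward and the next label.

- Under $G_a$, the reward is Bernoulli$(1/2)$. Independently, the next label is $\mathsf d$ or $\mathsf z_a$, with probability $1/2$ each.
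- Under $F_a$, the next label is $\mathsf d$. The reward is Bernoulli with mean $(1-\gamma)v-\gamma\Delta1\{a\ne\omega\}$, which lies in $[0,1]$.

The trap uses $F_a$, and the second type uses $(4G_a-F_a)/3$. The latter is a probability law, because $4G_a$ gives mass one to each of $(0,\mathsf d)$ and $(1,\mathsf d)$. A transition from $\mathsf d$ to $\mathsf d$ preserves the type.

Under $F_a$, the mean of $R+\gamma\bar\psi_\omega(S')$ is $\psi_\omega(\mathsf d,a)$ by construction. Under $G_a$ it is
$$\tfrac12+\tfrac\gamma2v+\tfrac\gamma2(H/2+\omega a\Delta),$$
which also equals $\psi_\omega(\mathsf d,a)$ by the choice of $v$. By linearity, the Bellman equation holds for both types.

Thus $\psi_0=\psi_\omega$ in version I, and $\|\psi_0-\psi_\omega\|_\infty\le2\Delta/H$ in version II. Averaged over the two types of $\mathsf d$, the reward and next label have law $G_a$, which does not depend on $\omega$.

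*Step 4: The data reveal little about $\omega$.* Put
$$\Delta_{\rm I}=\min\Big\{\frac12,\sqrt{\frac{CH^3\log(1/\delta)}{23040\,n}}\Big\},\qquad \Delta_{\rm II}=\frac12\min(1,H\beta).$$
Use the version with the larger value, and take that value as $\Delta$. Then (a) holds, and $\Delta$ is at least a universal constant times $\Lambda$.

Suppose first that states in the sample are replaced by their labels. In version II the resulting law does not depend on $\omega$. In version I the divergence between the two sample laws is at most
$$n\cdot2m\cdot720\Delta^2/H^3\le\tfrac12\log(1/\delta).$$
By Lemma 10, every test based on these reduced data has average error probability at least $\sqrt\delta/4>\delta$.

Now draw $\omega$ and the assignment of types uniformly at random. The probability that two of the $2n$ observed states coincide is at most $8n^2/N$. Given the reduced data and no coincidence, the states are uniformly chosen distinct members of their labels, by symmetry. For both values of $\omega$, the full data are therefore within total variation distance $8n^2/N$ of one fixed randomization of the reduced data. Every test based on the full data errs with probability at least
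$$\sqrt\delta/4-8n^2/N.\tag{13}$$

*Step 5: Estimation.* The candidates differ by $2\Delta$ on a set of mass $2m\ge1/C$. Test by choosing the candidate nearer to $\hat\psi$. When this test errs,
$$\|\hat\psi-\psi_0\|_{(1/C)}\ge\Delta-2\Delta/H\ge\Delta/2.$$
For large $N$, (13) exceeds $\delta$. This proves (b).

*Step 6: Regret.* Let $\bar q$ be the probability that $\hat\pi$ assigns to the wrong action $-\omega$, averaged over the states in $\mathsf d$. Let $\bar q_{\rm trap}$ be the corresponding average over the trap. Test by choosing the action with the larger average probability on $\mathsf d$. An error implies $\bar q\ge1/2$.

Condition on $\omega$, the data, the rule, and the types of the observed states. The likelihood does not involve the types of the other states. The unobserved part of the trap is therefore a uniform subset, of its given size, of the unobserved states in $\mathsf d$. At most $2n$ states have been observed. Chebyshev's inequality for sampling without replacement shows that $\bar q_{\rm trap}-\bar q\to0$ in probability as $N\to\infty$, uniformly over all procedures. By (13), we can choose $N$ so that $\bar q_{\rm trap}\ge1/4$ with probability greater than $\delta$.

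A trajectory starts in the trap with probability $1/4$. It is then uniform on the trap at every time, whatever actions are taken. All integrands in (1) are nonnegative, so on this event
$$\operatorname{Reg}(\hat\pi)\ge\tfrac14H\gamma\Delta\,\bar q_{\rm trap}\ge\tfrac3{64}H\Delta.$$
The probability of the event is an average over the family, so it exceeds $\delta$ for some member. This proves (c). □

## 6. Minimax adaptive learning from the Bellman estimating function

We now carry out the epsilon-net program of [17] for $\psi_0$. Let $\mathbf\Psi_1,\dots,\mathbf\Psi_M$ be finite sets of functions with values in $[0,H]$, such as nets of several function classes at several resolutions. Split $2n$ observations into halves. On the first half, select one function from each set, with error probability $\delta/(2M)$. On the second half, select $\hat\psi$ from these $M$ functions, with error probability $\delta/2$.

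**Corollary 8.** *Under (B), with probability at least $1-\delta$,*
$$\|\hat\psi-\psi_0\|_{(1/C)}\le c\min_{i\le M}\bigg\{H^2\min_{\psi\in\mathbf\Psi_i}\|\psi-\psi_0\|_{(1/C)}+\sqrt{\frac{CH^5\log(2M|\mathbf\Psi_i|/\delta)}{n}}\bigg\},$$
*where $c$ is universal.*

**Proof.** Apply (11) to each set on the first half. Then apply it on the second half, conditionally on the first. □

Fix $C$, $\gamma$ and $\delta$, and let $M$ grow polynomially in $n$. Suppose that one of the classes contains $\psi_0$, and that the collection includes its $\epsilon$-nets in $L_2(\mu)$ at dyadic resolutions down to $1/n$, with log-cardinality $O(\epsilon^{-p})$. The $L_1(\mu)$ error is then $O(n^{-1/(2+p)})$, without knowledge of that class. Apart from (B), the transition law is unrestricted.

For Hölder balls of smoothness $s$ in dimension $d$, this rate is $n^{-s/(2s+d)}$. It cannot be improved, because regression is a special case [14]. Indeed, with one action and $S'\sim\mu$ independent of $(S,R)$, we have $E(R\mid S)=\psi_0-\gamma\mu\psi_0$.

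## 7. Summary

The Bellman estimating function can be used for cross-validation without a loss function, a standardization, or an estimate of the transition law. Under bounded initial and transition densities, the resulting selector attains the minimax regret up to universal constants, in the range of Theorem 7 with $\delta\le1/K$. The sample size needed to estimate the action-value function grows as $H^3$, and the sample size needed to learn a good rule grows as $H^5$. The same oracle inequality gives polynomial rates under weaker coverage.

Our results assume independent transitions, bounded rewards and finitely many actions. When $K$ is much larger than $1/\delta$, the upper and lower sample size bounds differ by the factor $\log(K/\delta)/\log(1/\delta)$, and we have not determined the exact dependence on $K$ in that range.

## Appendix. Two standard lemmas

The first lemma is the maximal inequality for nonnegative supermartingales. The second is the Bretagnolle–Huber bound; see Theorem 2.2 in [15].

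**Lemma 9.** *If $V_1,\dots,V_n$ are independent and $Ee^{V_i}\le1$ for all $i$, then for $y>0$,*
$$\Pr\Big(\max_{j\le n}\sum_{i\le j}V_i>y\Big)\le e^{-y}.$$

**Lemma 10.** *For any possibly randomized test between laws $P$ and $Q$, the average of the two error probabilities is at least $\frac14\exp\{-\mathrm{KL}(P,Q)\}$.*
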